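# Order, Accuracy, and Input Authority in Hierarchical Control: A Width Theorem for Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a factor depending only on the reduced order $r$, how accurately a stable discrete-time linear system can be controlled through a reduced-order model (ROM) when the interface function has a small reserve of input authority. The ROM must causally reproduce every response to inputs in the unit ball within $\epsilon$ at every time step. The interface must realize every ROM trajectory within $\epsilon$, using inputs of norm at most $1+\delta$. We introduce a Kolmogorov width of the reachable set that discounts what the reserve $\delta$ can correct. It limits every nonlinear ROM whose state is encoded continuously, whatever its inputs and interface. Conversely, a low-rank subsolution of a Riccati equation turns a small width into a linear ROM with a static linear interface. Hence, in the absence of disturbances, if such a nonlinear ROM attains $(\epsilon,\delta)$ and $C_r\delta\le1$, where $C_r=150(r+1)^3$, then a linear ROM attains $(C_r\epsilon,C_r\delta)$. A loss of order $\sqrt r$ is unavoidable with linear encoding. At a further factor $O(r^2)$ in the loss and in the restriction on $\delta$, the ROM dynamics can be computed by weighted Hankel-norm approximation, after which the design is convex. With noisy data and process disturbances, and for $4C_r\delta\le1$, reducing any one stable model consistent with the data gives a ROM that is near-optimal for all consistent plants.

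## I. Introduction

Hierarchical control designs a controller on a ROM and transfers it to the plant through an interface function. Unlike classical model reduction, it allows the two systems to receive different inputs, and it bounds their output mismatch at every time step. Samari, Sandberg, Johansson, and Lavaei [1] construct such hierarchies from noisy data. In their method, the order is found by trial, and the state matrix of the ROM is fixed beforehand because designing it jointly is a bilinear problem. This leaves three basic questions. What accuracy is possible at a given order? Could a nonlinear ROM or interface do much better? Which ROM dynamics should be chosen?

Two requirements make these questions well posed. First, the ROM must retain the maneuvers of the plant, since a ROM that never moves is trivially accurate. Second, the effort of the interface must be counted, since it removes model mismatch by spending actuator range. The trade-off is therefore among order, accuracy, and input authority.

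**Related Literature and Core Contribution.** When both systems receive the same input, the Adamjan–Arov–Krein theorem gives the optimal Hankel-norm error [6], [7], which is also a Kolmogorov width [9]. The classical trajectory-wise bounds involve the sum of all neglected singular values [8], which can grow with the plant dimension. Weighted and multiplicative approximation [10], [11] allow relative errors, but give frequency-domain bounds for linear models. Simulation-based methods construct abstractions and interfaces for linear plants [3], [4], for nonlinear plants [5], and from data [1], [2]. They certify a given abstraction without comparing it with the best one of its order.

We make that comparison for stable linear plants that start at rest and have inputs in a Euclidean ball. To our knowledge, the following results are new. Their constants do not depend on the numbers of plant states, inputs, or outputs, or on the time constants.

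1. A single width limits all nonlinear ROMs with continuous causal encoding, for every reserve $\delta$ (Theorem II.6).
2. For small reserves and no disturbances, linear ROMs attain this limit up to a factor $O(r^3)$ (Theorem III.3 and Corollary III.4).
3. Under a stronger restriction on the reserve, ROM dynamics that are optimal up to $O(r^5)$ can be computed by standard matrix algorithms (Theorem III.5).
4. For small reserves, noisy data and disturbances allow a separation: reduce one consistent model, then make the plant track that model (Theorem III.6).

The lower bound uses the Borsuk–Ulam argument for nonlinear widths [12], Rådström's cancellation law [14], and Ullrich's comparison of widths [13]. Topological proofs in analytic approximation [15], [16] inspired the construction, and low-rank Riccati subsolutions appear in numerical linear algebra [17]. The main new steps are to apply cancellation to spliced ROM trajectories, and to obtain a subsolution whose residual vanishes on a prescribed subspace.

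**Notation.** The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $|u|_\infty=\sup_k|u(k)|$. A summable matrix sequence is identified with $\Phi(z)=\sum_{k\in\mathbb Z}\Phi_kz^k$, where $z$ is the unit delay. Its strictly causal part is $[\Phi]_+=\sum_{k\ge1}\Phi_kz^k$, and $\Phi$ is *anticausal* if $[\Phi]_+=0$. The peak gain is
$$\|\Phi\|_{\rm pk}=\max_{|c|=1}\sum_k|\Phi_k^\top c|.$$
It is the norm induced by $|\cdot|_\infty$, and deleting coefficients cannot increase it. We write $\|\Phi\|_\infty$ for the supremum norm on the unit circle and $\|\Phi\|_H$ for the norm of the Hankel matrix $(\Phi_{i+j+1})_{i,j\ge0}$. Then $\|\Phi\|_H\le\|\Phi\|_\infty\le\sqrt2\|\Phi\|_{\rm pk}$. Throughout, $r\ge1$, $\epsilon>0$, and $\delta\ge0$.

## II. Problem Formulation

### A. System and ROM Descriptions

The plant is
$$\Sigma:\quad x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k),\qquad x(0)=0,$$
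where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $A$ is Schur, and $|w|_\infty\le\bar w$. Its transfer function from $u$ to $y$ is $G$. Let $\mathcal R$ be the closure of the set of states reachable with $|u|_\infty\le1$ and $w=0$. This set is compact, convex, and symmetric.

**Definition II.1.** A *ROM of order $r$* is a system
$$\hat x(k+1)=\hat f(\hat x(k),\hat u(k)),\qquad \hat y(k)=\hat h(\hat x(k)),\qquad \hat x(0)=0\in\mathbb R^r.$$
An input sequence is *admissible* if $\hat u(k)\in\hat{\mathbb U}(\hat x(k))$ for all $k$. The maps $\hat f,\hat h$ and the input sets are arbitrary. The ROM is *linear* if it has the form $(\hat A,\hat B,\hat C)$ and $\hat{\mathbb U}$ is a fixed ball centered at $0\in\mathbb R^m$.

**Definition II.2.** A ROM is *$(\epsilon,\delta)$-faithful* for $\Sigma$ if both conditions below hold.

- **(S)** There is an *interface*, a causal map $(\hat u,x)\mapsto u$, such that $|u|_\infty\le1+\delta$ and $|y-\hat y|_\infty\le\epsilon$ for every admissible $\hat u$ and every disturbance.
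- **(C)** There is an *encoder*, a causal map from inputs $v$ with $|v|_\infty\le1$ to admissible inputs $\hat u$, such that $|Gv-\hat y|_\infty\le\epsilon$.

The ROM is *regular* if the encoder can be chosen so that each $\hat x(k)$ depends continuously on $v(0),\dots,v(k-1)$.

Condition (S) is the guarantee that a simulation function provides in [1], together with an input bound. Condition (C) is an approximate form of the completeness requirement in [3], [5]. The interface may be nonlinear, dynamic, or adaptive. Some regularity is necessary, because one real coordinate could otherwise store the entire state.

### B. Interface Widths

A ROM may ignore a state difference if the interface can hide it using its reserve. The next definition measures the cost of doing so.

**Definition II.3.** For $x\in\mathbb R^n$, let
$$\|x\|_{\epsilon,\delta}=\inf_{s}\ \sup_{k\ge0}\Big(\epsilon^{-2}|Cx_k|^2+|s_k|^2\Big)^{1/2},\qquad x_0=x,\quad x_{k+1}=Ax_k+\delta Bs_k .$$
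This is a finite seminorm. The *interface width* of order $r$ is
$$d_r(\epsilon,\delta)=\min_{\dim V\le r}\ \max_{x\in\mathcal R}\ \min_{x'\in V}\|x-x'\|_{\epsilon,\delta},$$
where $V$ ranges over subspaces of $\mathbb R^n$.

The minima are attained, as one sees in the quotient by the kernel of the seminorm. Moreover, $d_r(t\epsilon,t\delta)=d_r(\epsilon,\delta)/t$ for $t>0$.

**Lemma II.4.** Consider an $(\epsilon,\delta)$-faithful ROM. Suppose two input sequences $v,v'$ of length $k$, with values in the unit ball, steer the undisturbed plant to $x,x'$ and are encoded to the same $\hat x(k)$. Then there is a sequence $s$ with $|s|_\infty\le1$ such that the response from $(x-x')/2$ to the input $\delta s$ satisfies $|y|_\infty\le2\epsilon$. In particular, $\|x-x'\|_{\epsilon,\delta}\le2\sqrt5$.

*Proof.* Set $w=0$. Let $x''$ be the plant state at time $k$ when the interface is fed the encoding of $v$. Fix a finite horizon and let $Ox$ denote the stacked free response from $x$. Let $\mathcal A$ be the set of stacked responses from rest to inputs in the unit ball, and let $\mathcal E$ be the set of stacked sequences bounded by $2\epsilon$. Both sets are compact, convex, and symmetric.

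Extend $v$ by any inputs in the unit ball and encode the result. By (C), the ROM output from time $k$ onward is within $\epsilon$ of the corresponding point of $Ox+\mathcal A$. By (S) and causality, it is also within $\epsilon$ of a point of $Ox''+(1+\delta)\mathcal A$. Hence
$$O(x-x'')+\mathcal A\subset\mathcal A+\delta\mathcal A+\mathcal E .$$
The same inclusion holds with $x'$ in place of $x$. Indeed, since the ROM states agree at time $k$, the tail of an encoded extension of $v'$ is an admissible continuation of the encoding of $v$.

Taking support functions cancels $\mathcal A$ from both sides. Thus $O(x-x'')$ and $O(x'-x'')$ lie in $\delta\mathcal A+\mathcal E$, and so does $O(x-x')/2$. This gives $s$ on every finite horizon, and a diagonal subsequence gives it on the infinite horizon. ∎

The next comparison of widths is due to Ullrich [13]. A short proof is included for completeness.

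**Lemma II.5.** Let $\|\cdot\|_\circ$ be a seminorm on $\mathbb R^n$. Suppose that for every linear $M:\mathbb R^{r+1}\to\mathbb R^n$ mapping the unit ball into $\mathcal R$, there is a unit vector $a$ with $\|Ma\|_\circ\le b$. Then $\mathcal R$ lies within $\|\cdot\|_\circ$-distance $\mathrm e(r+1)b$ of a subspace of dimension at most $r$.

*Proof.* Let $D_0=1$. Let $D_k$ be the maximum of $|\det NM|$ over linear maps $M:\mathbb R^k\to\mathbb R^n$ sending the unit ball into $\mathcal R$, and $N:\mathbb R^n\to\mathbb R^k$ with $|Nx|\le\|x\|_\circ$.

For $k=r+1$, the smallest singular value of $NM$ is at most $b$. The product of the others is at most $D_r$, by restriction to the corresponding singular vectors. So, if $k\le r$ is the largest index with $D_k>0$, then $D_{k+1}\le bD_k$.

Take maximizers $M,N$ for $D_k$, a point $x\in\mathcal R$, and a functional $\ell$ with $|\ell(\cdot)|\le\|\cdot\|_\circ$. Put $\alpha^2=k/(k+1)$ and $\beta^2=1/(k+1)$. The maps $[\alpha M\ \ \beta x]$ and $(\alpha N,\beta\ell)$ are feasible for $D_{k+1}$. The Schur complement formula gives
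$$D_{k+1}\ge\alpha^{2k}\beta^2D_k\,\big|\ell\big(x-M(NM)^{-1}Nx\big)\big| .$$
Since $\alpha^{2k}\ge1/\mathrm e$, maximizing over $\ell$ shows that the range of $M$ is the required subspace. ∎

**Theorem II.6.** If a regular ROM of order $r$ is $(\epsilon,\delta)$-faithful for $\Sigma$, then
$$d_r(\epsilon,\delta)\le\sqrt5\,\mathrm e\,(r+1).$$

*Proof.* Let $M$ map the unit ball of $\mathbb R^{r+1}$ into $\mathcal R$, and fix $\xi>0$. For each point $a_i$ of a sufficiently fine finite net of the unit sphere, choose inputs in the unit ball that steer the plant to within $\xi$ of $Ma_i$. Padding with leading zeros gives these sequences a common length $k$. A partition of unity combines them into a continuous family $v(a)$ that steers the plant to within $2\xi$ of $Ma$.

The encoded state $\hat x(k)$ is a continuous map from the $r$-sphere to $\mathbb R^r$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm a$. Apply Lemma II.4 and let $\xi\to0$. This yields a unit vector $a$ with $\|Ma\|_{\epsilon,\delta}\le\sqrt5$, and Lemma II.5 concludes the proof. ∎

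## III. Design Methodology

Sections III-A and III-B take $\bar w=0$. Disturbances and noisy data return in Section III-C.

### A. ROM and Interface Construction

For fixed $(\epsilon,\delta)$, call a linear ROM with transfer function $\hat G$ *$t$-close* to $\Sigma$ if
$$\hat G=G(I+\delta\Delta)+\epsilon E \tag{1}$$
for strictly causal $\Delta,E$ with peak gains at most $t$.

**Lemma III.1.** If $t\delta\le1/3$, then a $t$-close ROM with input radius $1/(1-t\delta)$ is regular and $(3t\epsilon,3t\delta)$-faithful.

*Proof.* Use the interface $u=(I+\delta\Delta)\hat u$ and its inverse as the encoder. The inverse has peak gain at most $1/(1-t\delta)$. We get $|u|_\infty\le(1+t\delta)/(1-t\delta)\le1+3t\delta$, and the output mismatch is at most $t\epsilon/(1-t\delta)$. ∎

We also need a standard estimate (cf. [8]).

**Lemma III.2.** Let $\Xi(z)=D+\sum_{k\ge1}HF^{k-1}Jz^k$, with $F\in\mathbb R^{r\times r}$.

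(i) If $\begin{bmatrix}F&J\\H&D\end{bmatrix}$ has norm at most one, then $\sum_{k\ge0}\|\Xi_k\|\le2r+1$ and $F^kJ\to0$.

(ii) If $F$ is Schur, then $\sum_{k\ge1}\|\Xi_k\|\le2r\|\Xi\|_H$.

*Proof.* Split $HF^{k-1}J$ as $(HF^i)(F^jJ)$ with $i-j\in\{0,1\}$. The Cauchy–Schwarz inequality, with Frobenius norms, gives
$$\sum_{k\ge1}\|\Xi_k\|\le2\Big(\sum_i\|HF^i\|_{\rm F}^2\Big)^{1/2}\Big(\sum_j\|F^jJ\|_{\rm F}^2\Big)^{1/2}.$$
In case (i), $F^\top F+H^\top H\preceq I$ and $FF^\top+JJ^\top\preceq I$, so both sums are at most $r$. In case (ii), pass to a minimal balanced realization, where both equal the sum of the Hankel singular values. ∎

The following theorem is the main construction.

**Theorem III.3.** Let $\gamma=(2r+1)^2d_r(\epsilon,\delta)$, and assume $\gamma\delta\le1/2$. Then there is a linear ROM of order $r$ that is $2\gamma$-close to $\Sigma$. Its interface can be implemented as a static law $u=\hat u+K_1x+K_2\hat x$.

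*Proof.* Let $V$ attain the width, and let the columns of $N\in\mathbb R^{n\times r}$ span $V$. Put $\tilde C=C/\epsilon$ and $\tilde B=\delta B$. For $P\succeq0$, define the Riccati map
$$\operatorname{Ric}(P)=\tilde C^\top\tilde C+A^\top P(I+\tilde B\tilde B^\top P)^{-1}A .$$

*Step 1: a low-rank subsolution.* Let $Q=A^\top QA+\tilde C^\top\tilde C$. For $\xi>0$, consider the continuous map
$$P\mapsto XN(N^\top XN+\xi I)^{-1}N^\top X,\qquad X=\operatorname{Ric}(P).$$
If $0\preceq P\preceq Q$, its value lies between $0$ and $X\preceq\tilde C^\top\tilde C+A^\top PA\preceq Q$. Brouwer's theorem therefore gives a fixed point. This point has rank at most $r$ and satisfies $P\preceq X$ and $N^\top(X-P)N\preceq\xi I$.

Let $\xi\to0$ along a convergent subsequence. Write the limit as $P=\Pi^\top\Pi$ with $\Pi\in\mathbb R^{r\times n}$, and put $L=(\operatorname{Ric}(P)-P)^{1/2}$. Then
$$\operatorname{Ric}(P)=\Pi^\top\Pi+L^\top L,\qquad LV=\{0\}. \tag{2}$$

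*Step 2: a contractive realization.* Let $\Omega=I+\Pi\tilde B\tilde B^\top\Pi^\top$. Since $P(I+\tilde B\tilde B^\top P)^{-1}=\Pi^\top\Omega^{-1}\Pi$, equation (2) says that two matrices have the same Gram matrix. Their polar decompositions give a partial isometry $\Theta$ with
$$\begin{bmatrix}\Omega^{-1/2}\Pi A\\ \tilde C\end{bmatrix}=\Theta\begin{bmatrix}\Pi\\L\end{bmatrix},\qquad \begin{bmatrix}\Pi\\L\end{bmatrix}=\Theta^\top\begin{bmatrix}\Omega^{-1/2}\Pi A\\ \tilde C\end{bmatrix}. \tag{3}$$
Define
$$\mathcal U=\begin{bmatrix}F&J\\H_1&D_1\\H_2&D_2\end{bmatrix}=\begin{bmatrix}\Omega^{-1/2}&0\\0&I\\ \tilde B^\top\Pi^\top\Omega^{-1/2}&0\end{bmatrix}\Theta ,$$
with $F\in\mathbb R^{r\times r}$. The factor multiplying $\Theta$ is an isometry, so $\|\mathcal U\|\le1$. Let $\Xi$ be the system realized by $\mathcal U$, with state matrix $F$ and two output blocks. Lemma III.2 gives $\sum_k\|\Xi_k\|\le2r+1$.

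*Step 3: the residual is small on $\mathcal R$.* Let $x_{k+1}=Ax_k+\tilde Bs_k$ with $s$ bounded, and put $q_k=(\tilde Cx_k,-s_k)$. Substituting $\Pi Ax_k=\Pi x_{k+1}-\Pi\tilde Bs_k$ into the second identity in (3) gives
$$\begin{bmatrix}\Pi x_k\\Lx_k\end{bmatrix}=\mathcal U^\top\begin{bmatrix}\Pi x_{k+1}\\q_k\end{bmatrix}.$$
Iterating yields $Lx_0=\sum_{k\ge0}\Xi_k^\top q_k$. The remainder vanishes because $x_k$ is bounded and $F^kJ\to0$. Hence $|Lx_0|\le(2r+1)\|x_0\|_{\epsilon,\delta}$. Since $L$ vanishes on $V$,
$$|Lx|\le(2r+1)\,d_r(\epsilon,\delta)\qquad\text{for all }x\in\mathcal R. \tag{4}$$

*Step 4: the ROM and the interface.* With $\zeta=\Pi x-\hat x$, take
$$\hat A=\Omega F,\qquad \hat B=\Pi B,\qquad \hat C=\epsilon H_1,\qquad u=\hat u-\delta(H_2\zeta+D_2Lx).$$
The first identity in (3) reads $\Pi A=\Omega(F\Pi+JL)$ and $\tilde C=H_1\Pi+D_1L$. Also, $[H_2\ \ D_2]=\tilde B^\top\Pi^\top[F\ \ J]$. Therefore
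$$\zeta^+=\Omega(F\zeta+JLx)+\Pi B(u-\hat u)=F\zeta+JLx,$$
while
$$y-\hat y=\epsilon(H_1\zeta+D_1Lx),\qquad \hat u-u=\delta(H_2\zeta+D_2Lx).$$
Thus the normalized mismatch is the response of $\Xi$ to $Lx$. By (4), the strictly causal system $Z=(Z_1,Z_2)$ from $u$ to this response has peak gain at most $\gamma$. Denoting the transfer function of the ROM by $\hat G_1$, we obtain
$$G=\hat G_1(I+\delta Z_2)+\epsilon Z_1,\qquad\|Z\|_{\rm pk}\le\gamma. \tag{5}$$
Since $\|(I+\delta Z_2)^{-1}\|_{\rm pk}\le2$, equation (1) holds with $\Delta=-Z_2(I+\delta Z_2)^{-1}$, $E=-Z_1(I+\delta Z_2)^{-1}$, and $t=2\gamma$. ∎

**Corollary III.4.** Let $C_r=150(r+1)^3$, and assume $C_r\delta\le1$. If any regular ROM of order $r$ is $(\epsilon,\delta)$-faithful, then some linear ROM of order $r$ is $(C_r/3)$-close to $\Sigma$. With a static linear interface, it is $(C_r\epsilon,C_r\delta)$-faithful.

*Proof.* Theorem II.6 gives $\gamma\le4\sqrt5\,\mathrm e(r+1)^3\le C_r/6$. Apply Theorem III.3 and Lemma III.1. ∎

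Equivalently, let $t_r^\star$ be the infimum of those $t$ for which a regular ROM of order $r$ is $(t\epsilon,t\delta)$-faithful. Then
$$\frac{d_r(\epsilon,\delta)}{7(r+1)}\le t_r^\star\le6(2r+1)^2d_r(\epsilon,\delta).$$
The lower bound always holds. The upper bound holds whenever its right-hand side times $\delta$ is at most one.

### B. Selection of the ROM Dynamics

Brouwer's theorem does not provide an efficient algorithm. The following procedure uses neither the fixed point nor the width.

1. Compute a square spectral factor $W$, anticausal with anticausal inverse, such that $WW^*=\epsilon^2I+\delta^2GG^*$.
2. Compute a stable, strictly causal approximation $G_r$ of $[W^{-1}G]_+$ that is optimal in the Hankel norm among those of order at most $r$ [7].
3. Let $(\hat A,\hat B_0,\hat C)$ be a minimal realization of $\hat G_0=[WG_r]_+$.
4. With $\hat A,\hat C$ fixed, minimize $t$ over $(\hat B,\Delta,E,t)$ subject to (1) and $\|\Delta\|_{\rm pk},\|E\|_{\rm pk}\le t$.

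Steps 1–3 are the weighted approximation of [10] with a particular weight. Step 4 is convex.

**Theorem III.5.** Let $t_r=500r^2(2r+1)^2d_r(\epsilon,\delta)$, and assume $3t_r\delta\le1$. Then Step 4 has a feasible point with $t\le t_r$. The resulting ROM is $(3t_r\epsilon,3t_r\delta)$-faithful.

*Proof.* We use three elementary facts about an anticausal $K$ and a stable rational $\Phi$, which follow by writing out the convolutions:

- $[K\Phi]_+$ depends only on $[\Phi]_+$ and has no larger order.
- $\|K\Phi\|_H\le\|K\|_\infty\|\Phi\|_H$.
- $[\Phi K]_+$ can be realized with the state and output matrices of $[\Phi]_+$.

Take $\hat G_1$, $Z$, and $\gamma$ from (5), and let $W_1$ be the spectral factor in Step 1 for $\hat G_1$. We have
$$G-\hat G_1=[\epsilon I\ \ \delta\hat G_1]Z,\qquad[\epsilon I\ \ \delta G]=[\epsilon I\ \ \delta\hat G_1]\big(I+\delta[0\ \ Z]\big).$$
Since $\delta\|Z\|_\infty\le1/2$, both $W^{-1}W_1$ and $W_1^{-1}W$ have supremum norm at most $2$. It follows that $\|W^{-1}(G-\hat G_1)\|_H\le2\|Z\|_\infty\le3\gamma$.

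The system $[W^{-1}\hat G_1]_+$ is a candidate in Step 2, and $[W^{-1}\hat G_0]_+=G_r$. Optimality and the triangle inequality give $\|W^{-1}(\hat G_0-\hat G_1)\|_H\le6\gamma$. Hence
$$Y=[W_1^{-1}(\hat G_0-\hat G_1)]_+$$
has order at most $2r$ and Hankel norm at most $12\gamma$. Lemma III.2 gives $\|Y\|_{\rm pk}\le48r\gamma$.

Let $\Upsilon=[\epsilon I\ \ \delta\hat G_1]^*W_1^{-*}$, so that $\Upsilon^*\Upsilon=I$ and $[\epsilon I\ \ \delta\hat G_1]\Upsilon=W_1$. It is the product of an anticausal and a causal system, each of order at most $r$. Applying Lemma III.2 in both time directions gives $\|\Upsilon\|_{\rm pk}\le4r+1$. Write $\Upsilon Y=(E_0,\Delta_0)$. Since $\hat G_0-\hat G_1=[W_1Y]_+$,
$$\hat G_0=\big[\hat G_1(I+\delta\Delta_0)+\epsilon E_0\big]_+,\qquad\|\Delta_0\|_{\rm pk},\|E_0\|_{\rm pk}\le\gamma':=240r^2\gamma .$$

It remains to make these corrections causal. As $\gamma'\delta\le1/2$, the equation
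$$K=I-\delta\big(\Delta_0K-[\Delta_0K]_+\big)$$
has an anticausal solution with $\|K\|_{\rm pk}\le2$, by the contraction principle. It satisfies $(I+\delta\Delta_0)K=I+\delta[\Delta_0K]_+$. Therefore
$$\hat G:=[\hat G_0K]_+=\hat G_1\big(I+\delta[\Delta_0K]_+\big)+\epsilon[E_0K]_+ .$$
This system has a realization $(\hat A,\hat B,\hat C)$ with the matrices $\hat A,\hat C$ of Step 3. Substituting (1) for the $2\gamma$-close system $\hat G_1$ shows that $\hat G$ satisfies (1) with $t\le2\gamma'+4\gamma\le t_r$. Lemma III.1 completes the proof. ∎

### C. Noisy Data and Process Disturbances

Suppose now that $(A,B)$ is unknown and that data $(u^d(k),x^d(k))$ have been collected. Let $\mathcal C$ be the family of plants that agree with any prior knowledge and satisfy
$$|x^d(k+1)-Ax^d(k)-Bu^d(k)|\le\bar w$$
at every sample. A ROM is *faithful for $\mathcal C$* if one interface satisfies (S) for all plants in $\mathcal C$, and (C) holds for each of them.

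The next theorem uses no property of $\mathcal C$ beyond those stated. In particular, it needs no rank condition.

**Theorem III.6.** Let $\Sigma_0\in\mathcal C$ have a Schur state matrix. Suppose some regular ROM of order $r$ is $(\epsilon,\delta)$-faithful for $\mathcal C$ under disturbances bounded by $\bar w$. Then every linear ROM that is $t$-close to $\Sigma_0$, with $t\ge1$ and $t\delta\le1/10$, is $(5t\epsilon,5t\delta)$-faithful for $\mathcal C$ with a suitable input radius.

In particular, if $4C_r\delta\le1$, the order-$r$ ROM that Theorem III.3 constructs from $\Sigma_0$ alone is $(2C_r\epsilon,2C_r\delta)$-faithful for $\mathcal C$.

*Proof.* Call the given regular ROM the competitor, and let $G_0$ be the transfer function of $\Sigma_0$. Compose the competitor's encoder for $\Sigma_0$ with its interface. This gives a causal tracking controller such that
$$|u|_\infty\le\Lambda(1+\delta),\qquad|y-G_0u_0|_\infty\le2\Lambda\epsilon\qquad\text{whenever }|u_0|_\infty\le\Lambda, \tag{6}$$
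with $\Lambda=1$, for all plants in $\mathcal C$ and all disturbances. To obtain (6) for $\Lambda>1$, divide the controller's arguments by $\Lambda$ and multiply its output by $\Lambda$. This is valid because the plants are linear and $w/\Lambda$ is an admissible disturbance.

Give the linear ROM the input radius $\varrho=(1+\delta)/(1-t\delta)<1.23$. For (S), feed $u_0=(I+\delta\Delta)\hat u$ to the tracking controller, with $\Lambda=\varrho(1+t\delta)<1.35$. The mismatch is at most $t\varrho\epsilon+2\Lambda\epsilon\le5t\epsilon$, and
$$|u|_\infty\le\frac{(1+t\delta)^3}{1-t\delta}\le1+5t\delta .$$

For (C), take a plant in $\mathcal C$ and an input $|v|_\infty\le1$. Encode $v$ for the competitor, and apply the competitor's interface to the undisturbed $\Sigma_0$. This causally produces $u_0$ with $|u_0|_\infty\le1+\delta$ and $|Gv-G_0u_0|_\infty\le2\epsilon$. The input $\hat u=(I+\delta\Delta)^{-1}u_0$ is admissible, and the mismatch is at most $2\epsilon+t\varrho\epsilon\le5t\epsilon$.

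The last assertion follows from Corollary III.4 with $t=C_r/3$. ∎

**Remark III.7.** The theorem proves that the tracking controller (6) exists, but does not compute it. Finding it is a robust control problem that involves no model reduction.

One explicit, possibly suboptimal, choice is $u=u_0+K(x-x_0)$, where $x_0$ is the state of $\Sigma_0$. Suppose that $(A+BK)^\top P(A+BK)\preceq\kappa P$ on $\mathcal C$ with $P\succ0$ and $\kappa<1$, as the main matrix inequality of [1] ensures when it is feasible. Suppose also that each $(u_0,x_0)$ is a linear combination of data samples whose coefficients have $\ell_1$-norm at most $\chi$. The model error then acts as an additional disturbance bounded by $2\chi\bar w$, so
$$|x-x_0|_\infty\le\sqrt{\operatorname{cond}(P)}\,\frac{(1+2\chi)\bar w}{1-\sqrt\kappa}.$$

## IV. Discussion

### A. Large Reserves

The setting of [1] has $C=I$ and unconstrained inputs. In that setting, the restriction on $\delta$ can be replaced by a dependence on the transient gain $\mu=\sup_k\|A^k\|$.

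**Corollary IV.1.** Let $C=I$ and $\bar w=0$. If a regular ROM of order $r$ is $(\epsilon,\delta)$-faithful for any $\delta$, then a linear ROM of order $r$ is $(\mu C_r\epsilon,0)$-faithful.

*Proof.* By (C), two plant states encoded to the same ROM state are within $2\epsilon$ of each other. Also, $\|x\|_{\epsilon,0}\le\mu|x|/\epsilon$. The proof of Theorem II.6 therefore gives $d_r(\epsilon,0)\le\mathrm e\mu(r+1)$. Apply Theorem III.3 and Lemma III.1 with zero reserve. ∎

For general outputs, Theorem III.3 needs some bound on $\delta d_r$. Consider
$$y(k)=u(k-1)-u(k-N-1),$$
with the last $N+1$ inputs as the state. Changing the oldest coordinate makes the current output zero, and the input $u(k)=u(k-N)$ keeps it zero. Thus $d_1(\epsilon,\delta)\le1/\delta$ for every $N$ and $\epsilon$.

However, take a linear ROM with accuracy $1/2$ whose interface and encoder are stable, linear, and time-invariant, and normalize its input radius to one. Condition (S) gives $|\hat G|\le1/2$ at the $N$th roots of unity, and (C) gives $|\hat G|\ge3/2$ midway between them. So $|\hat G|^2=1$ has at least $2N$ solutions on the circle, which forces order at least $N$.

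### B. Scalability Analysis

Steps 1–3 in Section III-B require only Riccati, Lyapunov, and Sylvester equations and dense matrix decompositions. They remove the bilinear part of the design. Step 4 is an infinite-dimensional convex model-matching problem of the type studied in $\ell_1$ control [19]. We claim no running-time bound for it. Any feasible point with $t\delta\le1/3$ carries the certificate of Lemma III.1, which may be much better than the worst-case bound.

### C. Limitations

The plants are linear, stable, and initially at rest. An unstable plant can first be stabilized by feedback, but the input bounds then refer to the external input. The lower bound requires a causal and continuous encoder, so it does not cover hierarchies that rely on preview.

The constants are conservative, and the best loss factor is only located between orders $r^{1/2}$ and $r^3$. For general outputs and large reserves, Theorem II.6 remains valid, but a matching characterization is open.

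## V. Examples

Both examples are analytic and take $\bar w=0$.

**A small reserve can remove arbitrarily many states.** Let $G=z+az^{N+1}$ with $0<a\le1/3$. Consider the first-order ROM $\hat y(k+1)=\hat u(k)$ with $|\hat u|\le1+a$. The encoder $1+az^N$ and its inverse give zero error with reserve $3a$.

With no reserve, every regular ROM of order $r<N$ has $\epsilon\ge a/2$. To see this, set the most recent input to zero and let the preceding $N$ inputs range over the boundary of $[-1,1]^N$. The Borsuk–Ulam theorem gives two opposite histories with the same ROM state. Their free responses have peak $a$, so Lemma II.4 gives $a\le2\epsilon$.

**A polynomial loss is necessary.** Let $r=2s$ and $N=4r$. Consider
$$x^+=Sx+u/N,\qquad y=x_1,\qquad x,u\in\mathbb R^N,$$
where $(Sx)_i=x_{i+1}$ and $(Sx)_N=0$.

We first construct a nonlinear ROM by adapting the counter algorithm of [18]. It updates $p^+=\mathcal T(Sp+\hat u/N)$ with $|\hat u|\le1$ and outputs $p_1$. Here $\mathcal T$ soft-thresholds at the level $\theta$ equal to the $(s+1)$th largest modulus of its argument. This map is continuous and produces $s$-sparse vectors, which $2s$ Vandermonde measurements determine uniquely. Taking those measurements as the state gives a regular ROM of order $r$, with $u=\hat u$.

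Entrywise, $|p|$ is dominated by the plant state driven by the absolute values of the inputs. That state has norm at most one, so $\|p\|_1\le\sqrt N$. Each input adds at most $1/\sqrt N$ to $\|p\|_1$, and each thresholding removes at least $(s+1)\theta$. The thresholds in any $N$ consecutive steps therefore sum to at most
$$\frac{2\sqrt N}{s+1}\le\frac8{\sqrt r}.$$
Since $S^N=0$, this sum bounds $|x_1-p_1|$. The ROM is $(8/\sqrt r,0)$-faithful.

Now take any $(\epsilon,\delta)$-faithful ROM of order $r$ whose encoded state is linear in $v$, with an arbitrary interface. For a unit vector $a$ supported on the first $N/2$ coordinates, apply the inputs $v(k-1-j)=(S^\top)^ja$ for $0\le j<N/2$. They steer the plant to $a/2$.

The kernel of the map $a\mapsto\hat x(k)$ has dimension at least $N/4$ in $\mathbb R^{N/2}$. Its orthogonal projector has a diagonal entry of at least $1/2$, so the kernel contains a unit vector with a coordinate of modulus at least $1/\sqrt2$. The free response lists the state coordinates, and the plant has peak gain one. Lemma II.4, applied to $\pm a$, gives
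$$2\epsilon+\delta\ge1/\sqrt8 .$$
Thus no factor below $\sqrt r/46$ can replace $C_r$ in Corollary III.4 when the encoder is required to be linear.

## VI. Conclusion

For stable linear plants and small reserves of input authority, the interface width determines the best trajectory-wise accuracy of a regular ROM up to a polynomial in its order. Linear ROMs attain this accuracy within that polynomial, and their dynamics can be chosen by weighted Hankel-norm approximation. Under noisy data, the choice of the ROM separates from robust tracking. The sharp loss factor and the case of large reserves with general outputs remain open.
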